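# The Exact Approximation Ratio of Local Dominance for Submodular *b*-Matching with Local Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximation ratio of locally dominant algorithms for monotone submodular $b$-matching when the marginal gain of an edge depends only on its adjacent edges. Ferdous, Pothen, Khan, Panyala and Halappanavar used this locality assumption to bound the run time of their Local Lazy Greedy algorithm, for which they proved a ratio of $1/3$. We show that under the assumption the exact ratio is $1-e^{-x}\approx 0.3578$, where $e^x+x=2$. We also find the exact ratio for every bound on the capacities and every relaxation parameter $\epsilon$. If the objective is a sum of nondecreasing concave functions of the vertex loads, the ratio of unrelaxed local dominance is exactly $(3-\sqrt5)/2\approx0.382$. For unrelaxed local dominance, both constants are tight on bipartite graphs under every schedule and tie-breaking rule. For the square root objective used in their experiments, we show that its ratio lies between $0.4$ and $0.485$.

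## 1 Introduction

We prove tight bounds on the quality of the submodular $b$-matchings computed by locally dominant algorithms. Such an algorithm repeatedly adds an edge whose marginal gain is at least that of every available adjacent edge. The family contains Greedy, Lazy Greedy, and the serial and parallel Local Lazy Greedy algorithms of Ferdous et al. [7]. They proved that every member is $1/3$-approximate. If an edge need only have $\epsilon$ times the gain of its neighbors, their bound is $\epsilon/(2+\epsilon)$.

These bounds are tight for arbitrary monotone submodular functions. However, the run time analysis in [7] assumes that the objective is *local*: the gain of an edge depends only on the edges adjacent to it. The objectives in their experiments and in their load balancing application are local, but their approximation proof does not use this. For linear objectives, which are also local, the ratio is $1/2$. We ask how much of the gap between $1/3$ and $1/2$ locality recovers.

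In the $1/3$ analysis a chosen edge is charged three times. It may block an optimal edge at each endpoint, and it may duplicate value that the optimum obtains elsewhere. With a local objective, the duplicated value belongs to optimal edges at the same two endpoints. We can therefore assign every charge to a vertex and solve an extremal problem there. To show tightness, we join extremal vertices across many geometrically decreasing levels of gain.

Our contributions are as follows.

- For local objectives and capacities at most $\beta$, the ratio of $\epsilon$-local dominance is exactly
$$
R(\beta,\epsilon)=\max_{s\in\{1,\dots,\beta\}}\frac{1+\lambda_s-q^s}{2+\lambda_s},\qquad q=1-\frac{\epsilon}{\beta},\quad \lambda_s=\epsilon\Big(1-\frac s\beta\Big). \tag{1.1}
$$
For $\epsilon=1$ and $\beta=1,\dots,5$ the values are $1/2,\ 2/5,\ 8/21,\ 3/8,\ 37/100$. They decrease to $0.35779\ldots$ as $\beta\to\infty$ (Section 4).
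- For sums of nondecreasing concave functions of the vertex loads, with $\epsilon=1$ and unrestricted capacities, the ratio is exactly $(3-\sqrt5)/2$ (Section 5).
- For the concave polynomial objective of [7], with $\epsilon=1$ and unrestricted capacities, the ratio is below $1/2$ for every exponent $\alpha\in(0,1)$. For $\alpha=1/2$ it lies in $[0.4,\,0.485]$. We do not determine it exactly (Section 6).

## 2 Background

### 2.1 Submodular *b*-Matching

Let $G=(V,E)$ be a simple graph with integer capacities $1\le b(v)\le\beta$. Write $\delta(v)$ for the edges incident on $v$, and $N(e)=\delta(u)\cup\delta(v)$ for $e=(u,v)$. A *$b$-matching* is a set $M\subseteq E$ with $|M\cap\delta(v)|\le b(v)$ for all $v$. A vertex is *saturated* if equality holds. An edge is *available* if it is not in $M$ and neither endpoint is saturated.

Throughout, $f:2^E\to\mathbb R$ is monotone and submodular, with $f(\emptyset)=0$. The marginal gain is $\rho_e(A)=f(A\cup\{e\})-f(A)$. It is nonnegative and nonincreasing in $A$. We denote an optimal $b$-matching by $M^*$.

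**Definition 2.1 (Local objective).** The function $f$ is *local* if $\rho_e(A)=\rho_e(A\cap N(e))$ for all $e$ and $A$.

This is the local dependence assumption of [7, Section 4].

**Definition 2.2 (Concave load objective).** Given edge weights $W\ge0$, the *load* of $v$ in $A$ is $W(A\cap\delta(v))$. A *concave load objective* has the form
$$f(A)=\sum_{v\in V}\varphi_v\big(W(A\cap\delta(v))\big),$$
where each $\varphi_v$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\varphi_v(0)=0$. The *concave polynomial* is the case $\varphi_v(L)=L^\alpha$ for all $v$.

Every concave load objective is local.

### 2.2 Local Dominance and Approximation

**Definition 2.3 (Run).** Let $0<\epsilon\le1$. An *$\epsilon$-run* is a sequence of edges $e_1,e_2,\dots$, with $M_i=\{e_1,\dots,e_i\}$, that has the following properties.

1. The edge $e_i$ is available with respect to $M_{i-1}$.
2. We have $\rho_{e_i}(M_{i-1})\ge\epsilon\,\rho_e(M_{i-1})$ for every $e\in N(e_i)$ that is available with respect to $M_{i-1}$.
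3. No edge is available with respect to the final matching $M$.

The *ratio* of $\epsilon$-runs on a class of instances is the infimum of $f(M)/f(M^*)$ over all instances with $f(M^*)>0$ and all $\epsilon$-runs.

Greedy, Lazy Greedy and Local Lazy Greedy produce $1$-runs [7]. For a local objective, the disjoint edges added in one parallel round can be listed in any order. They do not change each other's gains, and the gains of their competitors can only fall.

Without locality, $\epsilon/(2+\epsilon)$ is tight already for $\beta=1$. Take a path $o_1,e,o_2$, a separate edge $o_3$, and
$$f(A)=|A\cap\{o_1,o_2\}|+\epsilon\min\{1,|A\cap\{e,o_3\}|\}.$$
The run $e,o_3$ has value $\epsilon$, and the optimum is $2+\epsilon$.

We use the following notation for a fixed run. For $o\in M^*$, let $T(o)$ be the first $i$ such that $o$ is unavailable with respect to $M_i$. Either $o=e_{T(o)}$, or $o\notin M$ and $e_{T(o)}$ saturates an endpoint of $o$. In the latter case we call that endpoint the *blocker* of $o$.

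When a vertex $v$ is fixed, $i_1<\dots<i_n$ denote the steps that add an edge at $v$, and $g_t$ denotes the gain at step $i_t$. We set $g_t=0$ for $n<t\le b(v)$. Every gain is counted at two vertices, so
$$\sum_v\sum_{t\le b(v)} g_t=2f(M). \tag{2.1}$$

## 3 Related Work

Local dominance was introduced by Preis [16] for matchings with linear weights. Mestre [14] showed that $b$-matchings form a $2$-extendible system, on which Greedy has ratio $1/2$ for linear objectives. The submodular ratio $1/3$ for Greedy goes back to Fisher, Nemhauser and Wolsey [8]; see also [4]. Ferdous et al. [7] extended it to local dominance.

Conforti and Cornuéjols [5] sharpened the greedy bounds for functions of small curvature. Local objectives can have curvature one, in which case those bounds give no improvement. We know of no earlier constant above $1/3$ for Greedy on local objectives or on concave load objectives. Table 1 summarizes the ratios.

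| Objective | Ratio of $1$-runs | Reference |
|---|---|---|
| Monotone submodular | $1/3$ | [7, 8] |
| Local | $0.35779\ldots$ | Corollary 4.4 |
| Concave load | $(3-\sqrt5)/2=0.38196\ldots$ | Theorem 5.1 |
| Square root | between $0.4$ and $0.485$ | Theorem 6.1 |
| Linear | $1/2$ | [14, 16] |

*Table 1: Approximation ratios with unrestricted capacities.*

Other algorithms trade time for quality. The local search of Feldman et al. [6] approaches ratio $1/2$ at a higher cost, and Fujii [9] gave faster algorithms, including a randomized local search. Streaming algorithms are studied in [10, 12]. Our examples limit locally dominant algorithms, and are not hardness results for the problem.

Concave functions of vertex loads have been used for word alignment [13] and peptide identification [2]. Atamtürk and Gómez [1] maximize a linear function plus a concave function of a linear function, which is the form of our one-vertex problem in Section 5. Their constant $4/5$ for the square root, obtained with a different algorithm, reappears in Section 6.

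We build on two classical ideas: the greedy recurrence for a cardinality constraint [15], and the covering of a rectangle by strips that makes it tight (see, e.g., [11]). The constant $1-e^{-x}$ with $e^x+x=2$ also occurs in Wolsey's analysis of a greedy algorithm for a knapsack constraint [17]. There it is not the exact ratio [3].

## 4 Local Objectives

**Theorem 4.1.** *For local objectives and capacities at most $\beta$, the ratio of $\epsilon$-runs is $R(\beta,\epsilon)$. It is approached on bipartite graphs with weighted coverage objectives. For $\epsilon=1$, all runs on each of these instances return the same matching.*

### 4.1 Approximation Ratio

We first distribute the optimal value among the vertices.

**Lemma 4.2.** *Fix an $\epsilon$-run for a local objective. Each vertex $v$ can be assigned numbers $C\ge0$ and $c_1,\dots,c_{b(v)}$ such that, with $r_t=C-c_1-\dots-c_t$,*
$$0\le c_t\le g_t,\qquad g_t\ge\frac{\epsilon}{b(v)}\,r_{t-1}\qquad(1\le t\le b(v)). \tag{4.1}$$
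*Moreover, $\sum_vC=f(M^*)$ and $\sum_v\sum_tc_t\le f(M)$.*

*Proof.* Order $M^*$ arbitrarily, and let $M^*_{<o}$ be the set of edges preceding $o$. Define
$$a_o(i)=\rho_o(M_i\cup M^*_{<o}),\qquad d(o,i)=a_o(i-1)-a_o(i)\ge0 .$$
By locality, $d(o,i)=0$ unless $e_i\in N(o)$. Telescoping gives $\sum_oa_o(i)=f(M_i\cup M^*)-f(M_i)$. Hence $\sum_oa_o(0)=f(M^*)$, and by monotonicity
$$\sum_o d(o,i)\le f(M_i)-f(M_{i-1}). \tag{4.2}$$

For each $o$, write
$$a_o(0)=\sum_{i\le T(o)}d(o,i)+a_o(T(o)).$$
Charge each nonzero term $d(o,i)$ to one common endpoint of $o$ and $e_i$. The last term is zero if $o\in M$, and otherwise we charge it to the blocker of $o$. At a vertex $v$, let $C$ be the total charge, and let $c_t$ be the sum of the terms $d(o,i_t)$ charged to $v$. Put $c_t=0$ for $t>n$.

The charges sum to $f(M^*)$. Inequality (4.2) gives both $c_t\le g_t$ and $\sum_v\sum_tc_t\le f(M)$.

It remains to bound $r_{t-1}$. Suppose $t\le n$. Every charge counted in $r_{t-1}$ comes from an edge $o\in M^*\cap\delta(v)$ with $T(o)\ge i_t$. Such an edge is available just before step $i_t$, and its total contribution is at most
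$$a_o(i_t-1)\le\rho_o(M_{i_t-1})\le g_t/\epsilon .$$
There are at most $b(v)$ such edges, which proves (4.1) in this case. If $t>n$, then $v$ is never saturated and blocks no edge, so $r_{t-1}=0$. ∎

Next we solve the problem at one vertex.

**Lemma 4.3.** *Suppose (4.1) holds with $b=b(v)\le\beta$. Then for every $s\in\{1,\dots,\beta\}$,*
$$\sum_{t=1}^b g_t+\lambda_s\sum_{t=1}^b c_t\ \ge\ (1+\lambda_s-q^s)\,C .$$

*Proof.* Put $p=\epsilon/b$. Define nonnegative multipliers by $u_b=1+\lambda_s$ and
$$u_{t-1}=\begin{cases}u_t-p,&u_t\ge1,\\ (1-p)u_t,&u_t<1.\end{cases}$$
We claim that
$$u_tr_t-(g_t-c_t)\le u_{t-1}r_{t-1}.$$
If $u_t\ge1$, the left side equals $u_tr_{t-1}-(u_t-1)c_t-g_t$, which is at most $(u_t-p)r_{t-1}$. If $u_t<1$, it is at most
$$u_t(r_t-g_t+c_t)=u_t(r_{t-1}-g_t)\le u_t(1-p)r_{t-1}.$$
Summing the claim over $t$ gives
$$\sum_tg_t+\lambda_s\sum_tc_t\ge(1+\lambda_s-u_0)\,C.$$

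We must show that $u_0\le q^s$. Let $\sigma=\epsilon s/\beta$, so that $\sigma\le\min\{1,sp\}$. For some $i\ge 0$, the recursion applies its first rule $b-i$ times and then its second rule $i$ times. Thus $u_0=h(i)$, where
$$h(i)=(1+ip-\sigma)(1-p)^i .$$
For $i\ge s-1$ we have
$$h(i)-h(i+1)=p(1-p)^i\big((i+1)p-\sigma\big)\ge0,$$
so it suffices to consider $i\le s-1$. Then $h(i)$ is a product of $s$ nonnegative numbers: $1+ip-\sigma$, together with $i$ copies of $1-p$ and $s-1-i$ ones. Their mean is $1-\sigma/s=q$. The AM–GM inequality gives $h(i)\le q^s$. ∎

Summing Lemma 4.3 over the vertices, and using (2.1) and Lemma 4.2, we obtain
$$(2+\lambda_s)f(M)\ge(1+\lambda_s-q^s)f(M^*)$$
for every $s$. This proves the guarantee in Theorem 4.1.

### 4.2 Tight Examples

Fix $\eta\in(0,1)$. If $\beta=\epsilon=1$, take a path with linear weights $\eta,1,\eta$ and let $\eta\to1$. In all other cases $0<q<1$. We now write $p=\epsilon/\beta=1-q$.

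In our construction, the first few edges chosen at a vertex duplicate value of the optimum there, and the later ones only use up capacity. We arrange that almost all of the value of $M$ lies on edges that play the first role at one end and the second role at the other.

**Balancing the two roles.** For $0\le j\le\beta$, let
$$A_j=1-q^j,\qquad B_j=p(\beta-j)q^j .$$
Since $A_0<B_0$ and $A_\beta>B_\beta$, there are an index $s\in\{1,\dots,\beta\}$ and weights $\pi_{s-1},\pi_s\ge0$ of sum one such that
$$\sum_j\pi_jA_j=\sum_j\pi_jB_j=:A .$$
Substitution shows that $B_j+(1+\lambda_s)A_j=1+\lambda_s-q^s$ for both $j=s-1$ and $j=s$. Therefore
$$A=\frac{1+\lambda_s-q^s}{2+\lambda_s}\le R(\beta,\epsilon). \tag{4.3}$$

**The graph.** Let $H$ be large. For $j\in\{s-1,s\}$ and $0\le\ell<H$, create $\lfloor\pi_jq^{-\ell}\rfloor$ *core* vertices of type $(j,\ell)$ on each of two sides. Such a vertex has capacity $\beta$ and $\beta$ half-edges:

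- one *early* half-edge at each of the levels $\ell,\dots,\ell+j-1$;
- $\beta-j$ *late* half-edges at level $\ell+j$.

At each level, pair as many early half-edges of each side as possible with late half-edges of the other side. Complete each unpaired half-edge with a new leaf. Call the resulting edge set $M$, and put $g(e)=pq^h$ for an edge of level $h$. Finally, attach $\beta$ more pendant edges to each core vertex, and call the set of these edges $P$. All leaves have capacity one, so $M$ and $P$ are $b$-matchings.

The graph is bipartite. To see that it is simple, note that $\ell+j$ is strictly smaller at the late end of a paired edge than at its early end. Two edges with the same endpoints would thus have the same late end, and hence the same level. But a vertex has at most one early half-edge at each level.

**The objective.** Give each core vertex of type $(j,\ell)$ its own rectangle, of width $1$ and height $q^\ell$. Its $P$-edges cover disjoint vertical strips of width $\eta/\beta$. Its early edges cover disjoint horizontal strips of heights $g(e)$. These fit because their heights sum to $q^\ell-q^{\ell+j}$. An edge $e$ formed from an unpaired late half-edge covers a private region of area $g(e)$.

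Let $f(S)$ be the area covered by $S$. This is a weighted coverage function. It is local because the edges that meet a given region share a vertex. For $S\subseteq M$ we have $f(S)=\sum_{e\in S}g(e)$.

**The runs.** Call $S\subseteq M$ *orderly* if, at every core vertex, no edge of $M\setminus S$ has a lower level than an edge of $S$.

Suppose $S$ is orderly and has $t<\beta$ edges at a vertex $v$ of type $(j,\ell)$. A lowest remaining $M$-edge $e$ at $v$ has level $h=\ell+\min\{t,j\}$. The uncovered height of the rectangle of $v$ is $q^h$. Hence every $P$-edge at $v$ has gain
$$\eta q^h/\beta=\eta\,g(e)/\epsilon. \tag{4.4}$$
It follows that listing $M$ by increasing level is an $\epsilon$-run. At its end every core vertex is saturated, so no edge is available.

Now let $\epsilon=1$. In an orderly state, all edges of $M\setminus S$ are available, so by (4.4) no $P$-edge is locally dominant. A locally dominant $M$-edge is a lowest remaining edge at both of its ends, and adding it keeps the state orderly. By induction, every run returns $M$.

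**The values.** On one side, the number of early half-edges of level $h$ is at most
$$\sum_j\pi_j\sum_{i=0}^{j-1}q^{-(h-i)}=\frac{A}{pq^h}.$$
The number of late half-edges of level $h$ is at most
$$\sum_j\pi_j(\beta-j)q^{-(h-j)}=\frac{A}{pq^h}.$$
Each of the two pairings at level $h$ therefore produces at most $A/(pq^h)$ edges, including those completed by leaves. There are at most $H+\beta$ levels, so $f(M)\le2(H+\beta)A$. On the other hand,
$$f(P)\ge2\eta\sum_{\ell<H}(1-2q^\ell)\ge2\eta\,(H-2/p).$$
Letting $H\to\infty$ and then $\eta\to1$, and using (4.3), completes the proof of Theorem 4.1. ∎

**Corollary 4.4.** *For local objectives with unrestricted capacities, the ratio of $\epsilon$-runs is $1-e^{-x}$, where $e^x+x=1+\epsilon$. This exceeds $\epsilon/(2+\epsilon)$ for every $\epsilon\in(0,1]$.*

*Proof.* By Theorem 4.1, $R(\beta,\epsilon)$ is nonincreasing in $\beta$, and the required ratio is its limit. Setting $z=\epsilon s/\beta$ in (1.1), uniform convergence shows that the limit is
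$$1-\min_{0\le z\le\epsilon}\frac{1+e^{-z}}{2+\epsilon-z}.$$
The derivative of the fraction has the sign of $e^z+z-1-\epsilon$. So the minimum is at $z=x$, where the fraction equals $e^{-x}$. Finally, $x<e^x-1$ implies $e^x>1+\epsilon/2$, which gives the strict inequality. ∎

## 5 Concave Load Objectives

Let $r=(3-\sqrt5)/2$, the root of $(1-r)^2=r$ in $(0,1)$.

**Theorem 5.1.** *For concave load objectives with unrestricted capacities, the ratio of $1$-runs is $r$. It is approached on bipartite graphs in which every $\varphi_v$ is linear or of the form $c\min\{L,B\}$, and in which all runs return the same matching.*

### 5.1 Reduction to One Vertex

For a concave function $\varphi$, write $D(L,w)=\varphi(L+w)-\varphi(L)$. This is nonincreasing in $L$.

**Definition 5.2 (Star system).** A *star system* of size $k\ge1$ consists of a function $\varphi$ as in Definition 2.2, weights $w_1,\dots,w_k\ge0$, offsets $y_1,\dots,y_k>0$, loads $0\le L_0\le\dots\le L_k$, and numbers $\Gamma_0,\dots,\Gamma_k$ such that
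$$\Gamma_t\ge\varphi(L_t)\quad(0\le t\le k),\qquad \Gamma_t-\Gamma_{t-1}\ge y_i+D(L_{t-1},w_i)\quad(1\le i,t\le k).$$
We write $\Omega=\sum_iw_i$, $\ Y=\sum_iy_i$ and $C=\varphi(\Omega)+Y$.

An offset stands for the value of an optimal edge at its other endpoint.

**Lemma 5.3.** *Fix a concave load objective and constants $\kappa\ge0$ and $0\le\gamma\le1$. Suppose that*
$$\Gamma_k+\kappa\,\varphi(L_k)\ge\gamma C$$
*for every star system whose function is a shift $\varphi_v(c+\cdot)-\varphi_v(c)$ with $c\ge0$. Then every $1$-run satisfies $(2+\kappa)f(M)\ge\gamma f(M^*)$.*

*Proof.* Let $o\in M^*\setminus M$ have blocker $u$ and other endpoint $u'$. Let $\mu_o\ge0$ be the contribution of $\varphi_{u'}$ to $\rho_o(M_{T(o)-1})$. Give $o$ the offset $\mu_o$ at $u$ and the offset $-\mu_o$ at $u'$. Give each edge of $M^*\cap M$ the offset zero at both ends. Let $C_v$ be $\varphi_v(W(M^*\cap\delta(v)))$ plus the sum of the offsets at $v$. The offsets cancel in pairs, so $\sum_vC_v=f(M^*)$.

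Fix $v$, and write $\varphi=\varphi_v$ and $b=b(v)$. Let $L_t$ be the load of $v$ after it receives $t$ edges, with $L_t=L_n$ for $n<t\le b$. Put $\Gamma_t=g_1+\dots+g_t$, so that $\Gamma_t\ge\varphi(L_t)$.

We claim that an edge $o\in M^*\setminus M$ at $v$, with weight $w$ and offset $y$, satisfies
$$g_t\ge y+D(L_{t-1},w) \tag{5.1}$$
for every $t\le b$. There are three cases.

i) The vertex $v$ is the blocker. Then $n=b$ and $i_t\le T(o)$. Just before step $i_t$ the edge $o$ is available, and its other endpoint contributes at least $\mu_o=y$ to its gain. Local dominance gives (5.1).

ii) The vertex $v$ is not the blocker, $t\le n$ and $i_t\le T(o)$. Again $o$ is available, and now $y\le0$.

iii) In the remaining case, $L_{t-1}$ is at least the load of $v$ in $M_{T(o)-1}$. Then $D(L_{t-1},w)\le\mu_o=-y$, and the right side of (5.1) is nonpositive.

If instead $o\in M^*\cap M$ is the $t'$-th edge chosen at $v$, then (5.1) holds for $t\le t'$.

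List the edges of $M^*\cap\delta(v)$ in three groups: those in $M$, in order of selection; the other edges with nonpositive offset; and the edges with positive offset. Let the first two groups contain $d$ edges in total and the third contain $k$, so that $d+k\le b$. Denote the weights and offsets in this order by $w_t$ and $y_t$, and their prefix sums by $\Omega_t$ and $Y_t$. For each $t\le d$, inequality (5.1) holds at index $t$ for the $t$-th listed edge.

We show by induction that
$$\Gamma_t\ge\varphi(\Omega_t)+Y_t\qquad(0\le t\le d).$$
The case $t=0$ is trivial. If $L_{t-1}\le\Omega_{t-1}$, then $g_t\ge y_t+\varphi(\Omega_t)-\varphi(\Omega_{t-1})$, and we add the induction hypothesis. Otherwise,
$$\Gamma_t\ge\varphi(L_{t-1})+g_t\ge\varphi(L_{t-1}+w_t)+y_t\ge\varphi(\Omega_t)+Y_t ,$$
since $Y_{t-1}\le0$.

Put $C_0=\max\{0,\varphi(\Omega_d)+Y_d\}$. Then $0\le C_0\le\min\{\Gamma_d,\varphi(\Omega_d)\}$. If $k\ge1$, the edges of the third group form a star system with
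$$\varphi^\circ(L)=\varphi(\Omega_d+L)-\varphi(\Omega_d),\qquad L^\circ_t=\max\{0,L_{d+t}-\Omega_d\},\qquad \Gamma^\circ_t=\Gamma_{d+t}-C_0 .$$
Indeed, the two upper bounds on $C_0$ give $\Gamma_t^\circ\ge\varphi^\circ(L_t^\circ)$. The condition on increments follows from (5.1), because $\Omega_d+L^\circ_t\ge L_{d+t}$.

The value $C^\circ$ of this system satisfies $C_0+C^\circ\ge C_v$. Also $\varphi^\circ(L^\circ_k)\le\varphi(L_b)$. Hence
$$\Gamma_b+\kappa\,\varphi(L_b)\ge C_0+\gamma C^\circ\ge\gamma C_v .$$
If $k=0$, the same inequalities hold with $C^\circ=0$. Summing over $v$ and using (2.1) proves the lemma. ∎

### 5.2 Approximation Ratio

Suppose that the function of a star system is strictly increasing and unbounded, with inverse $\psi$. Set $x_0=0$ and $x_t=\Gamma_t$ for $t\ge1$. Since $\psi(\Gamma_{t-1})\ge L_{t-1}$, concavity gives $\Gamma_t\ge y_i+\varphi(\psi(\Gamma_{t-1})+w_i)$. Since $\Gamma_0\ge0$, it follows that
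$$x_t\ge y_i+\varphi\big(\psi(x_{t-1})+w_i\big)\qquad(1\le i,t\le k). \tag{5.2}$$

**Lemma 5.4.** *Every star system satisfies $\Gamma_k+(1-2r)\,\varphi(L_k)\ge(1-r^2)\,C$.*

*Proof.* For $\zeta>0$, replacing $\varphi(L)$ by $\varphi(L)+\zeta L$ and $\Gamma_t$ by $\Gamma_t+\zeta(L_k+t\Omega)$ gives another star system. Letting $\zeta\to0$, we may thus assume that $\varphi$ is strictly increasing and unbounded. Scale $\varphi$, the $y_i$ and the $\Gamma_t$ so that $C=k$. Define
$$a=\varphi(\Omega),\qquad \tau=\max_i\big(y_i+D(L_k,w_i)\big)>0,\qquad K=C-k\tau .$$
Every increment $x_t-x_{t-1}$ is at least $\tau$. If $K\le0$, then $\Gamma_k\ge C$ and we are done. So assume $0<K<k$.

By concavity and monotonicity, $a\le\varphi(L_k)+\sum_iD(L_k,w_i)$. Also $y_j\le\tau$ for all $j$. These two facts give, respectively,
$$K\le\varphi(L_k),\qquad K+\tau\le a+y_i\quad\text{for every }i. \tag{5.3}$$
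In particular $K\le a$, so $\Omega>0$. We will prove that
$$x_k\ge K+(k-K)\tau. \tag{5.4}$$
This suffices, because the right side equals
$$C-K+K^2/C\ \ge\ (1-r^2)C-(1-2r)K,$$
and $K\le\varphi(L_k)$. Let $h=\lceil K\rceil$. There are two cases.

i) Suppose $\psi(x_{t-1})+w_i\ge\Omega$ for some $t\le h$ and some $i$. By (5.2) and (5.3), $x_t\ge a+y_i\ge K+\tau$. Thus $x_k\ge K+(k-t+1)\tau$. Since $t-1<K$, this gives (5.4).

ii) Suppose $\psi(x_{t-1})+w_i<\Omega$ for all $t\le h$ and all $i$. Extend the $x_t$ by linear interpolation to a function $x(\cdot)$ on $[0,k]$. Its slope is at least $\tau$, so it is enough to show that $x(K)\ge K$. Assume instead that $x(K)<K$. Then $x(K)<a$.

Put $\Lambda_t=\min\{\psi(x_t),\Omega\}$ for $0\le t\le h$. For $1\le t\le h$, the case assumption and (5.2) give $\Lambda_{t-1}=\psi(x_{t-1})$ and $\Lambda_t-\Lambda_{t-1}>w_i$ for all $i$. Let $\sigma_t>0$ be the slope of the chord of $\varphi$ over $[\Lambda_{t-1},\Lambda_t]$. By concavity and (5.2), $x_t-x_{t-1}\ge y_i+\sigma_tw_i$. Averaging over $i$,
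$$x_t-x_{t-1}\ge(Y+\sigma_t\Omega)/k .$$

Let $\tilde\varphi$ be the piecewise linear interpolant of $\varphi$ at $\Lambda_0,\dots,\Lambda_h,\Omega$. Put $\ell(z)=\tilde\varphi^{-1}(x(z))$ for $0\le z\le K$. As $\tilde\varphi$ is concave, $\ell(z)\le\Omega\,x(z)/a$. On $(t-1,t)\cap(0,K)$ we have $\ell'=x'/\sigma_t$. By Cauchy–Schwarz,
$$Yx'+\frac{a^2}{\Omega}\,\ell'\ \ge\ \frac1k\,(Y+\sigma_t\Omega)\Big(Y+\frac{a^2}{\sigma_t\Omega}\Big)\ \ge\ \frac{(Y+a)^2}{k}=k .$$
Integrating over $[0,K]$ yields
$$kK\le Yx(K)+\frac{a^2}{\Omega}\,\ell(K)\le(Y+a)\,x(K)=k\,x(K),$$
a contradiction. ∎

Lemmas 5.3 and 5.4 give $(3-2r)f(M)\ge(1-r^2)f(M^*)$. Since $1-r^2=r(3-2r)$, this is the guarantee in Theorem 5.1.

### 5.3 Tight Examples

Choose positive integers $j<b$ with $a=j/b>r$. Put $\theta=1-a$ and $\omega=a/2$, and fix $\eta\in(0,1)$.

**The graph.** Take layers $V_0,\dots,V_H$ of vertices of capacity $b$, with $|V_\ell|=j^{H-\ell}(b-j)^\ell$. For $\ell<H$, split $V_\ell$ into groups of size $j$, and split $V_{\ell+1}$ into equally many groups of size $b-j$. Join corresponding groups completely, by edges of level $\ell+1$. Give each vertex of $V_0$ a further $j$ pendant edges of level $0$. Give each vertex of $V_H$ a further $b-j$ pendant edges of level $H+1$.

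These edges form $M$. Each vertex of $V_\ell$ has $j$ edges of level $\ell$ and $b-j$ edges of level $\ell+1$. An edge of level $\ell$ has weight $\omega^\ell$.

Attach to each vertex of $V_\ell$ another $b$ pendant edges, of weight $a\omega^\ell$. These form $P$. All leaves have capacity one.

**The objective.** For $v\in V_\ell$, let
$$\varphi_v(L)=\theta^\ell\min\{L/\omega^\ell,\ j\}.$$
Each leaf has a linear function. Its value on the leaf's edge is $0$ for an edge of level $0$, is $\theta^{H+1}$ for an edge of level $H+1$, and is $\eta\theta^{\ell+1}$ for a $P$-edge attached to $V_\ell$.

**The runs.** We claim that every $1$-run maintains the following invariant. Only edges of $M$ have been chosen, and a vertex of $V_\ell$ has a chosen edge of level $\ell+1$ only if all its edges of level $\ell$ are chosen. Under the invariant, every unchosen edge of $M$ is available. Consider an unsaturated $v\in V_\ell$.

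If $v$ has an unchosen edge of level $\ell$, that edge has gain at least $\theta^\ell$. A $P$-edge at $v$ has gain $(a+\eta\theta)\theta^\ell$, and an edge of level $\ell+1$ has gain at most $(\omega+\theta)\theta^\ell$. Both are smaller than $\theta^\ell$, so neither kind can be chosen.

If all level-$\ell$ edges at $v$ are chosen, then $\varphi_v$ has reached its maximum. A $P$-edge at $v$ has gain $\eta\theta^{\ell+1}$, while an unchosen $M$-edge at $v$ gains $\theta^{\ell+1}$ at its other end. Again no $P$-edge can be chosen.

So the invariant persists, and every run returns $M$.

**The values.** We have $|V_\ell|\theta^\ell=j^H\nu^\ell$, where $\nu=(1-a)^2/a$. Here $\nu<1$ because $a>r$. Therefore
$$\frac{f(M)}{f(P)}\le\frac{j\sum_{\ell\le H}\nu^\ell+b\,\nu^H}{\eta\, b\sum_{\ell\le H}\nu^\ell}\le\frac{a+\nu^H}{\eta}.$$
Letting $H\to\infty$, then $\eta\to1$, and then $a\downarrow r$ completes the proof of Theorem 5.1. ∎

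## 6 The Concave Polynomial Objective

The concave polynomial uses the same function at every vertex, so one might expect it to retain the ratio $1/2$ of the linear case. It does not.

**Theorem 6.1.** *Let $0<\alpha<1$, and let $R_\alpha$ be the ratio of $1$-runs for the concave polynomial with exponent $\alpha$ and unrestricted capacities. Put $F=2+(2^{1/\alpha}+2)^\alpha$. Then*
$$\max\Big\{r,\ \frac1{2+2(1-\alpha)\alpha^{\alpha/(1-\alpha)}}\Big\}\ \le\ R_\alpha\ \le\ \frac{F}{F+3+3^\alpha}\ <\ \frac12 .$$
*The upper bound holds on trees. In particular, $0.4\le R_{1/2}<0.485$.*

*Proof.* Theorem 5.1 gives $R_\alpha\ge r$. For the other lower bound, consider a star system with $\varphi(L)=(c+L)^\alpha-c^\alpha$. The quotient $\varphi(L)/L^\alpha=(1+c/L)^\alpha-(c/L)^\alpha$ is nondecreasing in $L$.

Put $\xi_t=x_t-x_{t-1}$ and $m_t=\psi(x_t)-\psi(x_{t-1})$. By (5.2), $\xi_t>0$ and $m_t>w_i$. Concavity and (5.2) then give $\xi_t\ge y_i+w_i\xi_t/m_t$. Dividing by $\xi_t$, averaging over $i$ and $t$, and using the convexity of $1/z$, we get
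$$1\ge\frac{Y}{x_k}+\frac{\Omega}{\psi(x_k)} .$$
Let $u=\Omega/\psi(x_k)\in[0,1]$. Then $Y\le(1-u)x_k$, and the monotonicity of the quotient gives $\varphi(\Omega)\le u^\alpha x_k$. Hence
$$C\le(1-u+u^\alpha)\,\Gamma_k\le\big(1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}\big)\Gamma_k .$$
Lemma 5.3 with $\kappa=0$ gives the lower bound.

For the upper bound, let $\omega=2^{1/\alpha}$ and
$$\gamma_j=1+(\omega+j)^\alpha-(\omega+j-1)^\alpha\qquad(j=1,2).$$
Note that $2+\gamma_1+\gamma_2=F$. Join a hub of capacity $N$ to vertices $v_1,\dots,v_N$ of capacity $3$, by edges of weight $\omega$. Join each $v_i$ to two new vertices $z_{i1},z_{i2}$ of capacity $1$, by edges of weight $1$. These edges form $M$. The matching $P$ consists of the following pendant edges, whose leaves have capacity $1$:

- $N$ edges of weight $\omega$ at the hub;
- three edges of weight $1$ at each $v_i$;
- one edge of weight $(\gamma_j/2)^{1/\alpha}$ at each $z_{ij}$.

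First choose the $M$-edges at the hub. Each ties with its competitors at the hub and has gain above $2$, while its competitors at $v_i$ have gain $2$. Then choose all edges $v_iz_{i1}$, and finally all edges $v_iz_{i2}$. When $v_iz_{ij}$ is chosen, it and all its available neighbors have gain $\gamma_j$. Every non-leaf vertex ends saturated, so this is a $1$-run. We have
$$f(M)=NF+2N^\alpha,\qquad f(P)\ge N(2+3+3^\alpha+\gamma_1+\gamma_2)=N(F+3+3^\alpha).$$
Letting $N\to\infty$ gives the upper bound. It is below $1/2$ by the strict triangle inequality for the $\ell_{1/\alpha}$ norm:
$$F-2=\|(2,1,1)\|<\|(1,0,0)\|+\|(1,1,1)\|=1+3^\alpha .\qquad∎$$

The exact value of $R_\alpha$ remains open, as does the exact ratio for concave load objectives when $\epsilon<1$.
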